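# SHARP THRESHOLDS FOR RESIDUAL CLIPPING AND HEAVY TAILS IN NONLINEAR STOCHASTIC CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learning controller can be kept stable by adding a clipped residual to a stabilizing linear gain. We determine how much optimality the clipping costs. The system is nonlinear, the noise is additive and Gaussian, the cost is quadratic, and the gain contracts the state by a factor $q$. For the standard cost, the answer has a sharp threshold in $q$, which tends to $1/\sqrt2$ as control becomes cheap. Below it, the optimal closed loop has Gaussian tails even for discontinuous dynamics, and a radius of order $\sqrt{\log H}$ suffices over horizon $H$. Above it, optimal control can turn Gaussian noise into power-law tails, whose worst-case exponent we compute exactly. The radius must then be polynomial in $H$. If the state Lipschitz constant grows like $|x|^\gamma$, there is an explicit integer $m$ such that the worst-case loss at radius $B$ is $\exp(-\Theta(B^{2(1-m\gamma)}))$ for $m\gamma<1$ and polynomial for $m\gamma\ge1$.

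## 1 INTRODUCTION

This paper concerns the nonlinear stochastic system

$$x_{t+1}=f(x_t,u_t)+w_t,\qquad 0\le t\le H-1, \tag{1}$$

with state $x_t\in\mathbb R^{d_x}$, input $u_t\in\mathbb R^{d_u}$, and independent noises $w_t\sim\mathcal N(0,\Sigma_w)$, $\Sigma_w\succ0$. The algorithm `GR-MBAC` (Anonymous, 2026) assumes that $f$ is Lipschitz in the input and that some linear gain contracts a quadratic norm. It certifies such a gain, freezes it, and optimizes a residual input projected onto a ball of radius $B_{\rm ctl}$. The projection guarantees Gaussian tails. Regret, however, is measured against the unconstrained optimal controller. We ask: *how large must the ball be, and does the stability certificate determine the answer?* Existing results leave three gaps.

(i) **The radius is assumed.** Anonymous (2026) proves that a radius of order $\sqrt{\log H}$ suffices for linear-quadratic control. For the nonlinear examples, the adequacy of a polylogarithmic radius is a hypothesis (Assumptions 6 and 7 there).

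(ii) **Optimality controls only the cost.** Standard value-function arguments bound the expected cost along the optimal trajectory (Meyn, 1997; Chatterjee & Lygeros, 2015). For quadratic costs this is a second moment, which gives no rate for the clipping loss.

(iii) **The certificate is not incremental.** Contraction toward the origin allows nearby trajectories to separate quickly. Noise of unit size can therefore decide the fate of a very large state.

Our contributions are as follows.

- We prove that the optimal trajectory has bounded moments of every order below an explicit number $2+p_\star$, and that the clipping loss is $O(B^{-p})$ for every $p<p_\star$. No regularity in the state is needed (Theorem 1(a)).
- We identify an integer $m$ that governs light tails (Theorem 1(b)). In particular, the loss is $e^{-\Omega(B^2)}$ for every globally Lipschitz system, and for every measurable system when $m=0$.
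- We construct three-dimensional systems showing that $m$ and $p_\star$ are exact (Theorem 2). The lower bounds apply to every policy, so neither knowledge of the model nor a different stabilizer avoids them.

Related work is discussed in Appendix A.2.

## 2 PRELIMINARIES

Notation is collected in Appendix A.1. We absorb the stabilizing gain into $f$, so that $u_t$ denotes the residual. Let $x_0=0$ and let $c$ be a positive definite quadratic form in $(x,u)$. For a history-dependent randomized policy $\pi$, set

$$\mathcal J^H(\pi):=\mathbb E\Big[\frac1H\sum_{t=0}^{H-1}c(x_t,u_t)\Big],\qquad \mathcal J^{H,*}:=\inf_\pi\mathcal J^H(\pi).$$

The *clipping loss* is

$$\Delta_H(B):=\inf\{\mathcal J^H(\pi):\ |u_t|\le B\text{ a.s. for all }t\}-\mathcal J^{H,*}.$$

**Assumption 1.** The map $f$ is Borel. There are $q\in(0,1)$, $L>0$ and $b\ge1$ such that, for all $x,u,u'$:

(a) $|f(x,0)|\le q|x|$ and $|f(x,u)-f(x,u')|\le L|u-u'|$;

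(b) $c(x,u)\ge|x|^2+|u|^2$ and $c(x,0)\le b|x|^2$.

**Remark 1.** Part (a) is Assumption 1 of Anonymous (2026), written in the coordinates $P^{1/2}x$ and $u-Kx$ of a contracting pair $(K,P)$. Any positive definite quadratic cost satisfies (b) after these coordinates are rescaled. We call $c=|x|^2+|u|^2$, with $b=1$, the *standard cost*. In the original coordinates it is $\|x\|_P^2$ plus a multiple of $|u-Kx|^2$. Cheap control corresponds to large $L$.

The next assumption is used only where stated. The case $\gamma=0$ is global Lipschitz continuity.

**Assumption 2.** There are $\gamma\ge0$ and $\Lambda<\infty$ such that $|f(x,u)-f(x',u)|\le\Lambda R^\gamma|x-x'|$ whenever $R\ge1$ and $|x|,|x'|,|u|\le R$.

Define

$$A:=\frac b{1-q^2},\qquad \lambda:=1-\frac1A,\qquad G:=1+\frac{(1-q)^2}{L^2},\qquad \psi(\mu):=1-\frac{\mu^2+(\mu-q)_+^2/L^2}{A-1}.$$

The results are expressed through

$$m:=\min\{j\in\{0,1,\dots\}:A\lambda^{j+1}<G\},\qquad p_\star:=\sup\{p:\mu^p\psi(\mu)\le1\text{ for all }\mu\ge1\}. \tag{2}$$

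The function $\psi$ is decreasing and eventually negative, and $\psi(1)=1-G/(A-1)<1$. Hence $p_\star>0$, and $p_\star$ is finite exactly when $A-1>G$.

## 3 THEORETICAL RESULTS

We begin with upper bounds. An *optimal trajectory* is one generated by Borel minimizers of the unconstrained Bellman recursion.

**Theorem 1.** *Under Assumption 1, the following hold along every optimal trajectory, for all $0\le t<H$ and $B,R\ge1$, with constants independent of $t,H,B,R$.*

*(a) For every $0<p<p_\star$,*
$$\mathbb E|x_t|^{2+p}\le C,\qquad \Delta_H(B)\le CB^{-p}.$$

*(b) Suppose that $m=0$, and put $\chi=1$. Alternatively, suppose that Assumption 2 holds with $\chi:=1-m\gamma>0$. Then*
$$\mathbb P(|x_t|>R)\le C\exp(-R^{2\chi}/C),\qquad \Delta_H(B)\le C\exp(-B^{2\chi}/C).$$

The proof is in Appendix C.1. For the converse, we allow a policy to leave the ball and charge it for doing so:

$$\mathcal E_H(\pi,B):=\mathcal J^H(\pi)-\mathcal J^{H,*}+\frac{B^2}H\sum_{t=0}^{H-1}\mathbb P(|u_t|>B).$$

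A lower bound on $\mathcal E_H(\pi,B)$ for all $\pi$ is also a lower bound on $\Delta_H(B)$.

**Theorem 2.** *Take the standard cost, $d_x=3$, $d_u=1$ and $\Sigma_w=I$. Fix $\gamma\ge0$, and fix $q,L$ with $q^{2j}/(1-q^2)\ne G$ for all integers $j\ge1$. In each case below there are a single $f$ satisfying Assumptions 1 and 2 and a constant $C$ such that the bound holds for every policy $\pi$, every $B\ge C$ and every $H\ge C\log B$.*

*(a) If $m\gamma<1$, then $\mathcal E_H(\pi,B)\ge\exp(-CB^{2(1-m\gamma)})$.*

*(b) If $m\gamma\ge1$, then $\mathcal E_H(\pi,B)\ge B^{-C}$.*

*(c) If $m\ge1$, $\gamma\ge1$, and $p>p_\star$ is given, then $\mathcal E_H(\pi,B)\ge B^{-p}$.*

The proof is in Appendix C.2. Equating these bounds with $H^{-1/2}$ gives the radius needed for square-root regret.

**Corollary 1.** *Let $B_H:=\inf\{B:\Delta_H(B)\le H^{-1/2}\}$. In the setting of Theorem 2, the fastest possible growth of $B_H$ for a fixed system is as follows.*

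- *If $m\gamma<1$, it is $\Theta\big((\log H)^{1/(2-2m\gamma)}\big)$.*
- *If $m\gamma\ge1$, it is polynomial in $H$.*
- *If $m\ge1$, and either $\gamma\ge1$ or Assumption 2 is dropped, the supremum of the polynomial growth exponents is $1/(2p_\star)$.*

**Remark 2 (the threshold).** For the standard cost, Assumption 1 alone forces Gaussian tails on the optimal trajectory if

$$\frac{q^2}{1-q^2}<1+\frac{(1-q)^2}{L^2}.$$

This holds for every $L$ exactly when $q\le1/\sqrt2$. If the inequality is strictly reversed, apply Theorem 2(c), whose proof needs no other restriction on $(q,L)$, to the optimal policy. Its input exceeds $B$ with frequency at least $B^{-2-p}$. By Lemma 1, the state then has a power tail as well. The same system has Gaussian tails under $u\equiv0$.

**Remark 3 (the mechanism).** In the extremal systems, the controller can pay to enlarge the state in return for a chance that it collapses a few steps later. After a loss, the optimal response is to bet again at the larger scale. The integer $m$ is the longest delay for which the bet is worth its price. Over $m$ steps a perturbation of a state of size $R$ grows by at most a factor of order $R^{m\gamma}$. Losing therefore requires noise of size $R^{1-m\gamma}$.

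**Remark 4 (consequences for `GR-MBAC`).** Start its control stage at the origin, with any certified gain and Gaussian exploration of bounded amplitude. Its inputs are at most $C(B_{\rm ctl}+\xi_t)$, with $\xi_t$ uniformly sub-Gaussian. On the system of Theorem 2(c), taking $B=2CB_{\rm ctl}$ shows that its average regret is $\Omega(B_{\rm ctl}^{-p})$ for large $B_{\rm ctl}$ and $H\ge C\log B$. A polylogarithmic radius thus gives nearly linear cumulative regret, even with an exact model and solver. This is consistent with the general regret theorem of Anonymous (2026), where the loss is absorbed in an assumed Bellman-error bound. Lemma 1 gives a remedy for the approximation error: the state-dependent constraint $|u|\le C(1+|x|)$ loses nothing.

**Remark 5 (scope).** Theorem 2 extends to larger dimensions by adding idle coordinates. We do not claim sharpness for $d_x\le2$, for nonstandard costs, or on the excluded boundary curves. For $1/m\le\gamma<1$ we prove that the worst-case loss is polynomial but do not identify its exponent.

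## 4 NUMERICAL VALUES

The table evaluates (2) for the standard cost with $L=1$. The entries are rounded values of the formulas, and no simulation is involved.

| $q$ | $m$ | $p_\star$ | Worst-case radius under Assumption 1 alone |
|---|---|---|---|
| 0.70 | 0 | $\infty$ | $\sqrt{\log H}$ |
| 0.80 | 2 | 11.9 | $H^{0.04}$ |
| 0.90 | 7 | 2.15 | $H^{0.23}$ |
| 0.99 | 194 | 0.13 | $H^{3.9}$ |

## REFERENCES

Anonymous. A unified framework for learning, stabilization, and optimization in online nonlinear control. Submission to ICLR 2027, 2026.

J. M. Carlson and J. Doyle. Highly optimized tolerance: A mechanism for power laws in designed systems. *Physical Review E*, 60(2), 1999.

D. Chatterjee and J. Lygeros. On stability and performance of stochastic predictive control techniques. *IEEE Transactions on Automatic Control*, 60(2), 2015.

L. Furieri. Characterizing all locally exponentially stabilizing controllers as a linear feedback plus learnable nonlinear Youla dynamics. arXiv:2601.02244, 2026.

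L. Grüne. Analysis and design of unconstrained nonlinear MPC schemes for finite and infinite dimensional systems. *SIAM Journal on Control and Optimization*, 48(2), 2009.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 131, 1973.

T. Li, R. Yang, G. Qu, Y. Lin, S. Low, and A. Wierman. Equipping black-box policies with model-based advice for stable nonlinear control. arXiv:2206.01341, 2022.

S. P. Meyn. The policy iteration algorithm for average reward Markov decision processes with general state space. *IEEE Transactions on Automatic Control*, 42(12), 1997.

T. Silver, K. Allen, J. Tenenbaum, and L. Kaelbling. Residual policy learning. arXiv:1812.06298, 2018.

R. S. Smith and B. Bamieh. Stochasticity in feedback loops: Great expectations and guaranteed ruin. *IEEE Control Systems Magazine*, 41(2), 2021.

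T. Staessens, T. Lefebvre, and G. Crevecoeur. Adaptive control of a mechatronic system using constrained residual reinforcement learning. *IEEE Transactions on Industrial Electronics*, 69(10), 2022.

S. E. Tuna, M. J. Messina, and A. R. Teel. Shorter horizons for model predictive control. In *American Control Conference*, 2006.

L.-L. Xie and L. Guo. How much uncertainty can be dealt with by feedback? *IEEE Transactions on Automatic Control*, 45(12), 2000.

## A NOTATION AND LITERATURE

### A.1 Notation

We write $|\cdot|$ for the Euclidean norm, $a_+=\max\{a,0\}$ and $a\wedge a'=\min\{a,a'\}$. The variable $w$ is an independent copy of the noise, and $\mathbb E_t$ is expectation given the history through $u_t$. The constant $C$ may change between occurrences. It depends on fixed problem parameters, never on time, horizon or radius. Subscripts record dependence on auxiliary parameters.

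### A.2 Related work

**Residual control.** Silver et al. (2018) learn corrections to a base controller. Staessens et al. (2022) impose absolute or relative constraints on the correction to preserve stability. Li et al. (2022) combine learned policies with model-based advice, and Furieri (2026) parametrizes stabilizing controllers as a linear feedback plus a nonlinear term. The closest result on the required radius is Proposition 3 of Anonymous (2026), for linear systems. We know of no earlier sharp bound on the nonlinear clipping loss.

**Heavy tails and thresholds.** Power tails from random multipliers go back to Kesten (1973), and Smith & Bamieh (2021) discuss them in feedback loops. Carlson & Doyle (1999) argue that optimized designs produce power laws. In our setting the noise is additive, the uncontrolled system is contractive, and the optimal policy creates the multipliers. The critical Lipschitz constant of Xie & Guo (2000) is a threshold of similar flavor, but concerns stabilization of an unknown system.

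**Techniques.** The switching argument in Lemma 2 is adapted from horizon estimates for model predictive control (Tuna et al., 2006; Grüne, 2009). Here it compares two noise outcomes. The lower bound uses the performance difference identity of Kakade & Langford (2002).

## B AUXILIARY RESULTS

### B.1 Relative value functions

Fix $B\in[0,\infty]$. Let $V_0=0$ and

$$V_n(x)=\min_{|u|\le B}\{c(x,u)+\mathbb EV_{n-1}(f(x,u)+w)\}.$$

Each $V_n$ has at most quadratic growth. Gaussian smoothing makes the objective continuous in $u$, and it is coercive, so Borel minimizers exist. Put

$$h_n:=V_n-\inf V_n\ge0,\qquad j_n:=\inf V_n-\inf V_{n-1}\ge0,\qquad W_n(y):=\mathbb Eh_n(y+w).$$

Then

$$h_n(x)+j_n=\min_{|u|\le B}\{c(x,u)+W_{n-1}(f(x,u))\}. \tag{3}$$

**Lemma 1.** *Under Assumption 1, $j_n\le C$, every minimizer in (3) satisfies $|u|\le C(1+|x|)$, and*
$$h_n(x)\le(A+\eta)|x|^2+C_\eta\qquad\text{for every }\eta>0.$$
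*The constants are independent of $n$ and $B$, and depend on $f$ only through $q$ and $L$.*

*Proof.* Zero input from $x$ gives $\mathbb E|x_t|^2\le q^{2t}|x|^2+C$. Using it for $N\le n$ steps yields

$$h_n(x)+\sum_{i=n-N+1}^nj_i\le A|x|^2+CN+\mathbb Eh_{n-N}(x_N). \tag{4}$$

We first prove $h_n\le M(1+|x|^2)$ by induction on $n$. We will choose $\varepsilon$ small, then $R\ge1$ large, then $M\ge1/\varepsilon$ large. Set $N=\lceil\varepsilon M\rceil$. For $n\le2N$, (4) with $n$ steps gives $h_n\le A|x|^2+C\varepsilon M$, which suffices.

Let $n>2N$. Apply (4) at level $n-N$ and $x=0$. It shows that some $i\in(n-2N,n-N]$ has $j_i\le C/\varepsilon$. Apply (3) at a point where $h_i\le1$. Since $|f(x,u)|^2\le Cc(x,u)$, we obtain a point $y^\circ$ with

$$|y^\circ|^2+W_{i-1}(y^\circ)\le C/\varepsilon.$$

The noise density $\varphi$ satisfies $\varphi(a)^2=\varphi(a+d)\varphi(a-d)\exp(d^\top\Sigma_w^{-1}d)$. By Cauchy–Schwarz and the induction hypothesis, for $|y|\le R$,

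$$W_{i-1}(y)^2\le C_{\varepsilon,R}\,W_{i-1}(y^\circ)\,W_{i-1}(2y-y^\circ)\le C_{\varepsilon,R}M.$$

For $|y|>R$ we use $W_{i-1}(y)\le CM|y|^2$.

Now apply (4) with $n-i+1\in[N+1,2N]$ steps. The conditional mean $y$ of the last state satisfies $|y|\le q^N|x|+\xi$. Here $\xi$ is a geometrically weighted sum of noise norms, so $\mathbb E\xi^4\le C$. Thus $\mathbb E[|y|^2;|y|>R]\le4q^{2N}|x|^2+C/R^2$, and

$$h_n(x)\le(A+CMq^{2N})|x|^2+C\varepsilon M+CM/R^2+C_{\varepsilon,R}\sqrt M.$$

The stated choice of parameters closes the induction.

Next, (4) with one step and $x=0$ bounds $j_n$. Using $N\wedge n$ steps, now with $N$ so large that $Mq^{2N}\le\eta$, gives the asserted bound on $h_n$. Finally, a minimizer satisfies $|u|^2\le h_n(x)+j_n$. □

From here on, $V_n,h_n,j_n,W_n$ refer to $B=\infty$. For $n\ge1$, define

$$Q_n(x,u):=c(x,u)-|x|^2+W_{n-1}(f(x,u)),\qquad S_n(x):=\min_uQ_n(x,u)=h_n(x)+j_n-|x|^2.$$

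Lemma 1 gives $0\le S_n(x)\le(A-1+\eta)|x|^2+C_\eta$. For $n\ge2$,

$$Q_n(x,u)=c(x,u)-|x|^2+|f(x,u)|^2+\mathbb ES_{n-1}(f(x,u)+w)+O(1), \tag{5}$$

where the last term equals $\operatorname{tr}\Sigma_w-j_{n-1}$.

### B.2 Comparing nearby noise outcomes

**Lemma 2.** *Assume the hypotheses of Theorem 1(b), and put $\beta=\lambda^{m+1}$. For every $\eta>0$ there are $\varepsilon,R_0>0$ such that*
$$(1-\beta)h_n(x)\le h_n(x')+\eta R^2$$
*for all $n$, whenever $R\ge R_0$, $|x|,|x'|\le R$ and $|x-x'|\le\varepsilon R^\chi$.*

*Proof.* Let $(x_t',u_t)$ be optimal from $x'$ for horizon $n$. Drive a second trajectory $x_t$ from $x$ with the same inputs and noises. This is an admissible policy, since past noises can be recovered from the history.

Put $T=(m+1)\wedge n$ and $a_t=\mathbb Ec(x_t',u_t)$. By Lemma 1, for $t<T$,

$$|x_t|+|x_t'|+|u_t|\le C\Big(R+\sum_{i<t}|w_i|\Big).$$

If these noises all have norm at most $R$, Assumption 2 gives

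$$|x_t-x_t'|\le(CR^\gamma)^t\varepsilon R^\chi\le C\varepsilon R.$$

When $m=0$, only $t=0$ occurs and Assumption 2 is not needed. The complementary event has Gaussian-small probability, so $\mathbb Ec(x_t,u_t)\le a_t+C\varepsilon R^2+C$.

Set $X=h_n(x)-\eta R^2/2$. Switch the second trajectory to its own optimal policy at time $t$, and bound its remaining relative value by Lemma 1. For small $\varepsilon$ and large $R_0$ this gives

$$X\le\sum_{i<t}a_i+Aa_t,\qquad t<T.$$

Equivalently, $X-\sum_{i\le t}a_i\le\lambda\big(X-\sum_{i<t}a_i\big)$. If $T=m+1$, iteration gives $(1-\beta)X\le\sum_{i<T}a_i$. If $T=n\le m$, following the copied inputs to the end gives $X\le\sum_{i<T}a_i$, which implies the same inequality. Finally, (3) and Lemma 1 give $\sum_{i<T}a_i\le h_n(x')+C$. Enlarging $R_0$ completes the proof. □

### B.3 From tails to clipping loss

**Lemma 3.** *Let Assumption 1 hold and let $0<\epsilon\le1/2$. Suppose that optimal trajectories from the origin satisfy, for all horizons and all times before the horizon,*
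$$\mathbb E|x_t|^2\le C,\qquad \mathbb E[(1+|x_t|^2)\mathbf 1\{|u_t|>B\}]\le\epsilon.$$
*Then $\Delta_H(B)\le C\epsilon$ for all $H$.*

*Proof.* Let $d_n$ be the constrained value function minus the unconstrained one. Applying Lemma 1 to both gives $d_n(x)\le d_n(0)+C(1+|x|^2)$. Also $d_0=0$.

Run the optimal policy for horizon $n\ge1$. Let $N=\lfloor1/(2\epsilon)\rfloor$, and let $\sigma$ be the minimum of $N$, $n$ and the first time that $|u_t|>B$. The hypothesis at time zero forces $\sigma\ge1$. A union bound gives $\mathbb E\sigma\ge(N\wedge n)/2$. Moreover,

$$\mathbb E[(1+|x_\sigma|^2)\mathbf 1\{\sigma<n\}]\le(N\wedge n)\epsilon+C\mathbf 1\{N<n\}\le C\epsilon\,\mathbb E\sigma.$$

The inputs before $\sigma$ are feasible for the constrained problem. Hence

$$d_n(0)\le\mathbb Ed_{n-\sigma}(x_\sigma)\le\mathbb E[d_{n-\sigma}(0)+C\epsilon\sigma].$$

Induction gives $d_n(0)\le C\epsilon n$, and $\Delta_H(B)=d_H(0)/H$. □

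## C MATHEMATICAL PROOFS

### C.1 Proof of Theorem 1

Write $y_t=f(x_t,u_t)$. Lemma 1 gives $|y_t|\le C(1+|x_t|)$.

**Step 1: prove the moment bound.** Fix $0<p<p_\star$. The function $\mu^p\psi(\mu)_+$ on $[0,\infty)$ is continuous, compactly supported and everywhere less than one. Let $\theta<1$ be its maximum.

Let $t\le H-2$, and put $Y_t=S_{H-t}(x_t)$, $r=|x_t|$ and $\mu=|y_t|/r$. All $o(\cdot)$ terms in this step are uniform as $r\to\infty$. We have $\mu\le C$, and Assumption 1 gives $|u_t|\ge(\mu-q)_+r/L$. Therefore

$$|u_t|^2+|y_t|^2\ge(1-\psi(\mu))(A-1)r^2\ge(1-\psi(\mu))Y_t-o(r^2).$$

By (5),

$$0\le\mathbb E_tY_{t+1}\le Y_t-|u_t|^2-|y_t|^2+C\le\psi(\mu)Y_t+o(r^2).$$

In particular, $|y_t|^2\le Y_t+C$.

Define $\Psi_t=(Y_t+a|x_t|^2)|x_t|^p$ with $a>0$. Conditionally on the past, $|x_{t+1}|^p-|y_t|^p$ has $L^2$ norm $o(r^p)$, while $Y_{t+1}$ and $|x_{t+1}|^2$ have $L^2$ norm $O(r^2)$. Hence

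$$\mathbb E_t\Psi_{t+1}\le\mu^pr^p\big(\psi(\mu)Y_t+a|y_t|^2\big)+o(r^{2+p})\le(\theta+Ca)Y_tr^p+o(r^{2+p}).$$

Choose $a$ with $\theta':=\theta+Ca<1$. For large $r$ the remainder is at most $\theta'ar^{2+p}$. For bounded $r$, $\mathbb E_t\Psi_{t+1}$ is bounded. Thus $\mathbb E_t\Psi_{t+1}\le\theta'\Psi_t+C$ at every state. Since $\Psi_0=0$, we obtain $\mathbb E|x_t|^{2+p}\le C$.

**Step 2: obtain pathwise contraction under moderate noise.** Assume the hypotheses of (b) and fix $\eta>0$. Suppose that $|x_t|\le R$ and $|w_t|\le\varepsilon R^\chi$, with $\varepsilon$ small and $R$ large in terms of $\eta$. Put $n=H-t$.

Apply Lemma 2, at radius $CR$, to $x_{t+1}$ and $y_t+w$ for each $|w|\le\varepsilon R^\chi$. These values of $w$ have probability tending to one, and $h_{n-1}(x_{t+1})\le CR^2$. Integration gives

$$(1-\beta)h_{n-1}(x_{t+1})\le W_{n-1}(y_t)+\eta R^2\le h_n(x_t)-|x_t|^2-|u_t|^2+2\eta R^2. \tag{6}$$

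Put $\omega=(1-q)/L^2$. Convexity gives $(q|x|+L|u|)^2\le q|x|^2+L^2|u|^2/(1-q)$, so

$$\omega|x_{t+1}|^2\le\omega q|x_t|^2+|u_t|^2+\eta R^2. \tag{7}$$

Let $\Phi_t=(1-\beta)h_{H-t}(x_t)+\omega|x_t|^2$. Adding (6) and (7) and using Lemma 1,

$$\Phi_{t+1}\le\Phi_t+\beta h_n(x_t)-G|x_t|^2+3\eta R^2\le\Phi_t-(G-\beta A)|x_t|^2+5\eta R^2.$$

The definition of $m$ gives $G>\beta A$. Also $\omega|x_t|^2\le\Phi_t\le C(1+|x_t|^2)$. Consequently, for some $\delta\in(0,1/2)$ independent of $\eta$,

$$\Phi_{t+1}\le(1-2\delta)\Phi_t+6\eta R^2.$$

**Step 3: sum over scales.** Take $\eta=\delta\omega/6$ and $z=\omega R^2$. For all large $z$, Step 2 gives

$$\mathbb P(\Phi_{t+1}>(1-\delta)z)\le\mathbb P(\Phi_t>z)+C\exp(-z^\chi/C).$$

Iterate back to $\Phi_0\le C$. The levels grow geometrically, so $\mathbb P(\Phi_t>z)\le C\exp(-z^\chi/C)$. This proves the tail bound.

**Step 4: bound the loss.** By Lemma 1, $|u_t|>B$ implies $|x_t|>B/C-1$. For large $B$, Lemma 3 therefore applies with $\epsilon=CB^{-p}$ in case (a), and with $\epsilon=C\exp(-B^{2\chi}/C)$ in case (b). For bounded $B$, zero input shows that $\Delta_H(B)\le C$. □

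### C.2 Proof of Theorem 2

We may assume $\mathcal J^H(\pi)\le\mathcal J^{H,*}+1\le C$, since otherwise there is nothing to prove. Put $\mathcal D_n=Q_n-S_n\ge0$. Telescoping the Bellman recursion gives

$$H\,\mathcal E_H(\pi,B)=\sum_{t<H}\mathbb EZ_t,\qquad Z_t:=\mathcal D_{H-t}(x_t,u_t)+B^2\mathbf 1\{|u_t|>B\}. \tag{8}$$

Write $x=(r,s,z)$ and $w=(w_r,w_s,w_z)$.

Suppose first that $m\gamma=0$. Take $f(x,u)=(qr+Lu,0,0)$. The Riccati recursion gives $\mathcal D_n\ge(u+k_nr)^2$, where $k_n\ge k_0:=qL/(1+L^2)$ for $n\ge2$. For $1\le t\le H-2$, the event $|r_t|\ge2B/k_0$ has probability at least $e^{-CB^2}$, whatever the conditional mean of $r_t$. On this event $Z_t\ge B^2$, which proves (a).

From now on, $m\ge1$ and $\gamma>0$.

**Step 1: choose the parameters and the system.** Consider an integer $k\ge1$ and numbers $\bar q\in(0,q)$, $\bar L\in(0,L)$, $\mu>1$ and $\alpha\in[0,1)$. Define

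$$v=\frac{\mu-\bar q}{\bar L},\qquad \kappa_i=\sum_{l=1}^{i-1}\bar q^{2l},\qquad F(U)=v^2+\mu^2\big(1+(1-\alpha)\kappa_k+\alpha U\big).$$

Here $\kappa_\infty=\bar q^2/(1-\bar q^2)$. We require

$$F(\kappa_\infty)<\kappa_\infty. \tag{9}$$

At the limiting values $(\bar q,\bar L,\mu,\alpha)=(q,L,1,0)$ with $k=m$, this reads $G<q^{2m}/(1-q^2)$. That holds by minimality of $m$ and the exclusion of equality. With $(\bar q,\bar L)=(q,L)$ and $k=1$, it reads $\alpha\mu^2<\psi(\mu)$. By continuity, (9) can be met in each of the following ways.

- In case (a), take $k=m$ and $\alpha=0$.
- In case (b), take $k=m$ and a small $\alpha>0$, and replace $\gamma$ by $1/m$. Choose $p'>0$ with $\alpha\mu^{2+p'}>1$.
- In case (c), take $k=1$ and replace $\gamma$ by $1$. Choose $p'\in(p_\star,p)$, then $\mu>1$ with $\mu^{p'}\psi(\mu)>1$, and then $\alpha\in(\mu^{-2-p'},\psi(\mu)\mu^{-2})$.

Lowering $\gamma$ only strengthens Assumption 2. In every case $k\gamma\le1$. By (9), the affine map $F$ has slope less than one, and its fixed point $U_0$ satisfies $U_0<\kappa_\infty$.

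Take a small $\varepsilon<\min\{1,v/2\}$ and then a sufficiently small $\eta\le\varepsilon$. If $\alpha=0$, define $\tau$ by $\mathbb P(w_s>\tau)=\varepsilon$. Otherwise define it by $\mathbb P(w_s>\tau+\varepsilon)=\alpha$. In both cases $\mathbb P(w_s>\tau)\in[\alpha,\alpha+\varepsilon]$. Set

$$a=|u|\wedge v|r|,\qquad g(x)=\frac{4\mu}\varepsilon(1+|r|)^\gamma(s-\tau)_+,$$

and define $f=(f_r,f_s,f_z)$ by

$$\begin{aligned}
f_r&=\min\{\bar q|r|+\bar La,\ \ g(x)+\eta^{1/2-k}|z|\},\\
f_s&=\min\{\eta(v|r|-a),\ \ g(x)\},\\
f_z&=\eta\min\{a+|z|,\ \ v|r|\}.
\end{aligned} \tag{10}$$

The coordinate $r$ carries almost all the cost. The input $v|r|$ resets $s$ to pure noise, which decides whether $r$ later collapses. The coordinate $z$ delays the collapse.

We have $|f(x,0)|^2\le(\bar q^2+2\eta^2v^2)r^2$, and the input Lipschitz constant is at most $(\bar L^2+2\eta^2)^{1/2}$. Thus Assumption 1 holds for small $\eta$. Replacing $g$ by $g\wedge(\mu+v)|r|$ leaves (10) unchanged. Almost everywhere, this capped function has $r$-derivative bounded by $\mu+v$ and $s$-derivative $O((1+|r|)^\gamma)$. Thus Assumption 2 holds.

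**Step 2: identify states that cannot collapse.** Put $e_j=1-(k+1-j)\gamma\in[0,1)$ for $1\le j\le k$. For a state with $r\ge1$, we use three terms.

- It is *$j$-locked*, for $1\le j<k$, if $|z|\ge(\eta/(4\mu))^jvr/2$. Every such state counts as $k$-locked.
- It is *$j$-spoiled* if $s-\tau\ge\varepsilon r^{e_j}$. This implies $g(x)\ge4\mu r^{e_j+\gamma}$.
- It is *live* if it is both $j$-locked and $j$-spoiled for some $j\le k$.

Call an input *timid* if $|u|\le(v-\varepsilon)r$, and *bold* otherwise.

If $x$ is $j$-locked with $j<k$, then $\eta^{1/2-k}|z|\ge\mu r$ for small $\eta$. If $x$ is $k$-spoiled, then $g(x)\ge4\mu r$. At all these states, and hence at every live state,

$$f_r=\bar qr+\bar La\in[\bar qr,\mu r]. \tag{11}$$

Let $x'=(r',s',z')$ be the next state. With probability $1-o(1)$ as $r\to\infty$, both $|w_r|$ and $|w_z|$ are at most $\sqrt r$. For large $r$ we then have $r'\le2\mu r$, and the following facts hold.

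*(T1) Under any input, a $j$-locked state with $j<k$ becomes $(j+1)$-locked. Under a bold input, a live state becomes $1$-locked.* Indeed, $f_z\ge\eta(\eta/(4\mu))^jvr/2$, with $j=0$ in the bold case. This is at least twice the required threshold.

*(T2) Under a timid input, a live state stays live with probability $1-o(1)$.* Suppose it is $j$-locked and $j$-spoiled, and let $j'=(j+1)\wedge k$. Then

$$f_s\ge\min\{\eta\varepsilon r,\ 4\mu r^{e_j+\gamma}\},\qquad \varepsilon(r')^{e_{j'}}\le2\mu r^{e_{j'}}.$$

Since $e_{j'}<1$ and $e_{j'}\le e_j+\gamma$, the difference between these bounds tends to infinity. So $x'$ is $j'$-spoiled with probability $1-o(1)$. It is $j'$-locked by (T1), or by convention if $j'=k$.

*(T3) Under a bold input, a live state stays live if $w_s\ge\tau+\varepsilon(2\mu r)^{e_1}$.* This follows from (T1) and $f_s\ge0$.

Put $\nu=\mu-2\bar L\varepsilon$, which exceeds one for small $\varepsilon$. By (11), (T3) and independence of the noise coordinates, a bold input at a live state with large $r$ leads to a live state with $r'\in[\nu r,2\mu r]$ with probability at least

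$$P(r):=\begin{cases}\exp(-C_1r^{2e_1})&\text{in case (a), where }e_1=1-m\gamma>0,\\ \alpha-\varepsilon&\text{in cases (b) and (c), where }e_1=0.\end{cases} \tag{12}$$

In all cases this probability is also at least $\alpha-o(1)$.

**Step 3: show that timid inputs are suboptimal.** In this step, $o(1)$ refers to $n,|r|\to\infty$, uniformly in the input and the other coordinates. The constant $C_0$ is independent of $\varepsilon$ and $\eta$. Lemma 1 and $|f(x,0)|\le q|r|$ give $S_n(x)\le C_0(1+r^2)$. Define

$$\overline U=\limsup S_n(x)/r^2\ \text{ over all states},\qquad \underline U=\liminf S_n(x)/r^2\ \text{ over live states}.$$

Both lie in $[0,C_0]$.

*Upper estimate.* At any state, put $R=|r|$ and apply $u=vR$. Then $f_s=0$, $f_z=\eta vR$ and $f_r\le\mu R$. Call the next state $x_1$.

If $w_s\le\tau$, then $g(x_1)=0$. In that case apply zero input for $k$ steps. With probability $1-o(1)$ all the noises involved are at most $\log R$ in absolute value. Induction in (10) then gives, for $1\le j\le k$,

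$$|r_j|\le(\mu\bar q^{j-1}+o(1))R,\qquad |z_j|\le(\eta^jv+o(1))R,\qquad g(x_j)=O(R^{(j-1)\gamma}\log R).$$

Since $(k-1)\gamma<1$, it follows that $|r_{k+1}|\le(v\sqrt\eta+o(1))R$. The exceptional event contributes $o(R^2)$, because these states have fourth moments $O(R^4)$. Iterating (5) yields

$$\mathbb E[S_{n-1}(x_1)\mid w_s\le\tau]\le(\mu^2\kappa_k+C_0\eta+o(1))R^2.$$

Given $w_s>\tau$, the definition of $\overline U$ bounds the same expectation by $(\mu^2\overline U+o(1))R^2$. Another application of (5) gives $\overline U\le F(\overline U)+C_0\varepsilon$. Hence

$$\overline U\le U_0+C_0\varepsilon. \tag{13}$$

*Lower estimate.* By (5), (11), (T1) and downward induction on $j$, every $j$-locked state satisfies $S_n(x)\ge(\kappa_{k-j+1}-o(1))r^2$.

Let $x$ be live. For a timid input, (5), (11) and (T2) give

$$Q_n(x,u)\ge\big(\bar q^2(1+\underline U)-o(1)\big)r^2. \tag{14}$$

For a bold input, $f_r\ge(\mu-\bar L\varepsilon)r$. The next state is $1$-locked with probability $1-o(1)$, and live with probability at least $\alpha-o(1)$. Therefore

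$$Q_n(x,u)\ge\big(F(\underline U)-C_0\varepsilon-o(1)\big)r^2.$$

Minimizing over $u$ shows that either $\underline U\ge\bar q^2(1+\underline U)$ or $\underline U\ge F(\underline U)-C_0\varepsilon$. The first alternative means $\underline U\ge\kappa_\infty>U_0$. In either case, $\underline U\ge U_0-C_0\varepsilon$. With (13), this gives

$$\bar q^2(1+\underline U)-\overline U\ge(1-\bar q^2)(\kappa_\infty-U_0)-C_0\varepsilon.$$

Fix $\varepsilon$ so small that the right side is positive and, in cases (b) and (c), $(\alpha-\varepsilon)\nu^{2+p'}\ge1$. By (14), there are $c_0>0$ and $r_0,n_0\ge1$ such that the transition bound (12) applies for $r\ge r_0$, and

$$\mathcal D_n(x,u)\ge c_0r^2\quad\text{whenever $x$ is live, $u$ is timid, $r\ge r_0$ and $n\ge n_0$.} \tag{15}$$

**Step 4: follow a run of losses.** Set $\rho=B/(v-\varepsilon)$. Decrease $c_0$, independently of $B$, so that $c_0(2\mu\rho)^2\le B^2$. Define

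$$\phi(r)=\begin{cases}c_0\exp\big(C_2[r^{2e_1}-(2\mu\rho)^{2e_1}]\big)&\text{in case (a)},\\ c_0\,r^{2+p'}(2\mu\rho)^{-p'}&\text{in cases (b) and (c)},\end{cases}$$

where $C_2=C_1/(\nu^{2e_1}-1)$. This function is increasing. On $[r_0,2\mu\rho]$ it satisfies

$$\phi(r)\le c_0r^2,\qquad \phi(r)\le P(r)\phi(\nu r).$$

We claim the following for every integer $i\ge0$. If $x_t$ is live, $\max\{r_0,\nu^{-i}\rho\}\le r_t\le2\mu\rho$ and $H-t-i\ge n_0$, then

$$\mathbb E_t[Z_t+\dots+Z_{t+i}]\ge\phi(r_t). \tag{16}$$

We argue by induction on $i$. If $u_t$ is timid, use (15). If it is bold and $r_t\ge\rho$, then $|u_t|>B$, so $Z_t\ge B^2\ge\phi(r_t)$. If it is bold and $r_t<\rho$, then $i\ge1$. In that case (12) and the claim for $i-1$ give the lower bound $P(r_t)\phi(\nu r_t)\ge\phi(r_t)$. This proves (16).

**Step 5: count the starts of such runs.** The cost bound gives $\sum_{t\le H-2}\mathbb E|f(x_t,u_t)|^2\le CH$. By Markov's inequality, the conditional mean $f(x_t,u_t)$ lies in a fixed ball at an expected number of at least $H/4$ times $t\le H/2-1$. The live states with $r\in[r_0,2r_0]$ contain a fixed bounded set of positive Lebesgue measure. The Gaussian density is bounded below on this set, uniformly over means in the ball. Therefore

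$$\sum_{t\le H/2}\mathbb P(x_t\text{ is live},\ r_0\le r_t\le2r_0)\ge H/C.$$

Let $N=\lceil\log_\nu\rho\rceil$. For $B\ge C$ and $H\ge C\log B$, (16) applies on each of these events with $i=N$. Each $Z_t$ is counted at most $N+1$ times, so (8) gives

$$\mathcal E_H(\pi,B)\ge\frac{\phi(r_0)}{C\log B}.$$

In case (a), the right side is at least $\exp(-CB^{2(1-m\gamma)})$. In cases (b) and (c), it is at least $B^{-p'}/(C\log B)$. This proves (b). It also proves (c), because $p'<p$. □
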